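\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand\eps{\varepsilon}

\begin{document}

\title{A short proof of the stability estimate for\\ event-triggered boundary damping of the wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baudouin, Marx, Tarbouriech and Valein gave conditions under which the solutions of a wave equation with event-triggered Neumann damping enter a ball of the energy space exponentially fast, on domains satisfying a multiplier condition. This note derives their theorem from Green's formula and one first-order identity. The conditions, the radius and the decay rate are theirs, except that in dimension at least two we restore a factor $2$ missing from a trace constant. A three-dimensional example shows that their decay inequality is false without a correction. The estimate is then extended to finite-energy solutions with square integrable boundary velocity. It is an a priori estimate: global existence and the absence of Zeno behavior are not claimed.
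\end{abstract}

\section{Introduction}

Exponential decay for the wave equation with a boundary velocity feedback is classically proved by the multiplier method. The multiplier comes from dilations and goes back to Morawetz \cite{Morawetz}. Komornik and Zuazua \cite{KZ} used it to perturb the energy into a strict Lyapunov functional; see also \cite{Komornik}.

In an event-triggered implementation, the feedback is frozen until the sampling error reaches a threshold. Since Tabuada's work \cite{Tabuada} in finite dimension, it has been usual to treat this error as a disturbance of the continuous loop. One-dimensional hyperbolic systems are studied in \cite{Espitia}, the wave equation with in-domain damping in \cite{KBT}, and a beam controlled at the boundary in \cite{Wang}. Abstract theories are developed in \cite{BE,BBELL}. They assume bounded control operators and so do not cover boundary damping.

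The multidimensional wave equation with event-triggered boundary damping is the subject of \cite{BMTV}. Its main result, Theorem~1, turns a $4\times4$ matrix inequality into an explicit attracting ball and an explicit decay rate. We know of no proof other than the original one. That proof differentiates the energy and the multiplier term separately, quotes the Rellich identity, proves a trace lemma, and collects nine boundary integrals into a quadratic form.

We keep the functional and the matrix, which are part of the statement, and replace these computations by the single identity
\[
\operatorname{div}\big((x-x_0)v^2\big)=v\,Dv+v^2,\qquad Dv=2(x-x_0)\cdot\nabla v+(n-1)v .
\]
Applied to the first derivatives of the solution, it gives the derivative of the whole functional in three lines. Applied to the solution itself, it gives the trace bound. Only one boundary term appears, and the matrix inequality bounds it pointwise. The computation uses a commutation rule for $D$. This way of looking at Rellich-type identities is classical, see for instance \cite[Section 7.3.1]{GPS}. No result of \cite{BMTV} is used.

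Two points in the statement of \cite{BMTV} need to be amended. First, its trace constant $C_\Omega(R+nC_\Omega)$ results from a dropped factor $2$ and should read $C_\Omega(2R+nC_\Omega)$. We prove the theorem for every valid trace constant, and with the printed one when $n=1$. We also show that the decay inequality can fail with the printed constant. Second, the $H^2$ regularity asserted in \cite{BMTV} cannot persist continuously through an update. We therefore prove the estimate first for the solutions considered there, and then for a larger class in which the control may jump.

Section~\ref{sec_state} describes the closed loop. Section~\ref{sec_main} contains the theorem, its proof and its extension. Section~\ref{sec_ex} gives the counterexample and concludes.

\medskip
\noindent{\bf Notation:} Throughout, $\Omega\subset\mathbb R^n$ is a bounded domain of class $C^2$ with outward unit normal $\nu$, and functions are real-valued. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The space $H^1_{\Gamma_0}(\Omega)$ consists of the $H^1$ functions vanishing on $\Gamma_0$, and $C_\Omega$ is its Poincar\'e constant (Lemma~\ref{Poincare}). The surface measure is omitted from boundary integrals. In a symmetric matrix, $*$ stands for an entry determined by symmetry.

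\section{Problem Statement}\label{sec_state}

Fix $x_0\notin\overline\Omega$ and $\alpha_1>0$, and set
\[
m(x)=x-x_0,\qquad h=m\cdot\nu,\qquad \Gamma_1=\{x\in\partial\Omega:\ h(x)>0\},\qquad \Gamma_0=\partial\Omega\setminus\Gamma_1 .
\]
As in \cite{BMTV}, the damping weight $\alpha=\alpha_1h$ is assumed to satisfy $\alpha\ge\alpha_0>0$ on $\Gamma_1$. In particular, $\Gamma_0$ and $\Gamma_1$ are closed and disjoint. Let $R=\max_{\Gamma_1}|m|$. At a point of $\overline\Omega$ farthest from $x_0$ one has $\nu=m/|m|$. Such a point lies in $\Gamma_1$, so $|m|\le R$ on all of $\overline\Omega$.

The system and its energy are
\begin{equation}\label{wave}
\left\{
\begin{array}{ll}
\partial_t^2z-\Delta z=0&\text{in }(0,T)\times\Omega,\\
z=0&\text{on }(0,T)\times\Gamma_0,\\
\partial_\nu z=-\alpha q&\text{on }(0,T)\times\Gamma_1,\\
(z,\partial_tz)(0)=(z_0,z_1)&\text{in }\Omega,
\end{array}\right.
\qquad E(v,w)=\tfrac12\|\nabla v\|^2+\tfrac12\|w\|^2 .
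\end{equation}
We abbreviate $E(z(t),\partial_tz(t))$ to $E(t)$, and similarly for other functionals. The function $q$ is the held velocity: $q(t)=\partial_tz(t_k)|_{\Gamma_1}$ for $t_k\le t<t_{k+1}$. Given $\gamma,\nu_0>0$, the update times are $t_0=0$ and
\begin{equation}\label{law}
t_{k+1}=\inf\Big\{t\ge t_k:\ \|\partial_tz(t)-\partial_tz(t_k)\|^2_{L^2(\Gamma_1)}\ge\gamma E(t)+\nu_0\Big\}.
\end{equation}
Here $\inf\emptyset=+\infty$ and $0<T\le\sup_kt_k\le+\infty$. The stability proof uses this law only through the resulting bound on the sampling error $e=\partial_tz|_{\Gamma_1}-q$:
\begin{equation}\label{error}
\|e(t)\|^2_{L^2(\Gamma_1)}\le\gamma E(t)+\nu_0 .
\end{equation}
We call a solution \emph{strong} if
\[
z\in C\big([0,T);H^2(\Omega)\cap H^1_{\Gamma_0}(\Omega)\big)\cap C^1\big([0,T);H^1_{\Gamma_0}(\Omega)\big).
\]
The trajectories of \cite[Theorem 1]{BMTV} are the strong solutions with $T=+\infty$.

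The Lyapunov functional of \cite{KZ,BMTV} is
\[
V(v,w)=E(v,w)+\eps\langle Dv,w\rangle,\qquad Dv=2m\cdot\nabla v+(n-1)v .
\]
Put $\widetilde C=2R+(n-1)C_\Omega$. For $v\in H^1_{\Gamma_0}(\Omega)$, Poincar\'e's inequality gives
\begin{equation}\label{equiv}
\|Dv\|\le\widetilde C\|\nabla v\|,\qquad\text{hence}\qquad |V-E|\le\eps\widetilde CE .
\end{equation}
When $\eps\widetilde C<1$, the sublevel sets of $V$ are thus balls for a norm equivalent to the energy norm.

\begin{problem}\label{pb}
Find conditions on the parameters, a radius $r$ and a rate $\delta>0$ such that $\dot V\le-2\delta V$ along the solutions of \eqref{wave}--\eqref{law} whenever $V\ge r$.
\end{problem}

This is the sense given to exponential convergence into $\{V<r\}$ at rate $\delta$ in \cite[Section 3.3, third step]{BMTV}.

\section{Main Results}\label{sec_main}

\subsection{Stability and convergence theorem}

Call $\beta$ a \emph{trace constant} if
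\begin{equation}\label{trace}
\int_{\Gamma_1}hv^2\le\beta\|\nabla v\|^2\qquad\text{for all }v\in H^1_{\Gamma_0}(\Omega).
\end{equation}

\begin{theorem}\label{main}
Let $\beta=C_\Omega(2R+nC_\Omega)$, or let $\beta$ be any other trace constant. If $n=1$, any $\beta\ge0$ is allowed. Suppose that $\lambda_1,\lambda_2>0$ and $0<\eps<1/\widetilde C$ satisfy
\begin{equation}\label{kappa}
\kappa:=\frac{\eps-\lambda_1\gamma/2-\lambda_2\beta}{1+\eps\widetilde C}>0
\end{equation}
and
\begin{equation}\label{LMI}
M:=\begin{pmatrix}
-\lambda_2&0&-(n-1)\alpha_1\eps/2&(n-1)\alpha_1\eps/2\\
{*}&-\eps/R^2&-\alpha_1\eps&\alpha_1\eps\\
{*}&*&\eps-\alpha_1&\alpha_1/2\\
{*}&*&*&-\lambda_1/R
\end{pmatrix}\prec0 .
\end{equation}
For $0<\delta<\kappa$, define
\[
r=\frac{\lambda_1\nu_0}{2\kappa-2\delta},\qquad
\mathcal A=\big\{(v,w)\in H^1_{\Gamma_0}(\Omega)\times L^2(\Omega):\ V(v,w)<r\big\}.
\]
Then every strong solution of \eqref{wave}--\eqref{law} satisfies, on $[0,T)$,
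\begin{equation}\label{decay}
\dot V\le-2\kappa V+\lambda_1\nu_0=-2\delta V-2(\kappa-\delta)(V-r).
\end{equation}
The state $(z,\partial_tz)$ never leaves $\mathcal A$ once it is there, and $V(t)\le e^{-2\delta t}V(0)$ as long as it is outside. In particular, it belongs to $\mathcal A$ at every $t\in[0,T)$ such that $e^{-2\delta t}V(0)<r$.
\end{theorem}

\begin{remark}\label{rem_beta}
Substituting $\beta_0=C_\Omega(R+nC_\Omega)$ for $\beta$ gives exactly the hypotheses, the radius and the range of rates printed in \cite[Theorem 1]{BMTV}. Theorem~\ref{main} covers these values when $n=1$, and on every domain where the trace lemma of \cite{BMTV} holds. The proof of that lemma bounds $2\langle v,m\cdot\nabla v\rangle$ by $R\|v\|\|\nabla v\|$ instead of $2R\|v\|\|\nabla v\|$. Proposition~\ref{counter} shows that $\beta_0$ cannot be kept in general. We also read the term $\frac12\|v\|^2$ in the statement of \cite{BMTV} as $\frac12\|\nabla v\|^2$, in agreement with the definition of $V$ and the proof given there.
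\end{remark}

\subsection{Closed-loop stability}\label{sec_proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Integrating $\operatorname{div}(mv^2)=v\,Dv+v^2$ gives
\begin{equation}\label{star}
\langle v,Dv\rangle+\|v\|^2=\int_{\partial\Omega}hv^2\qquad\text{for all }v\in H^1(\Omega).
\end{equation}
For $v\in H^1_{\Gamma_0}(\Omega)$, the left-hand side is at most $C_\Omega(\widetilde C+C_\Omega)\|\nabla v\|^2$ by \eqref{equiv}. So $C_\Omega(2R+nC_\Omega)$ is a trace constant.

\medskip\noindent$\bullet$ {\it First step: the derivative of $V$.}
Write $w=\partial_tz$. We use in turn the wave equation, Green's formula with the rule $\partial_{x_i}D=(D+2)\partial_{x_i}$, and \eqref{star} for $v=w$ and $v=\partial_{x_i}z$:
\begin{align}
\dot V&=\langle\nabla z,\nabla w\rangle+\langle\Delta z,w+\eps Dz\rangle+\eps\langle w,Dw\rangle\notag\\
&=\int_{\partial\Omega}(w+\eps Dz)\,\partial_\nu z+\eps\langle w,Dw\rangle-\eps\sum_{i=1}^n\big\langle\partial_{x_i}z,(D+2)\partial_{x_i}z\big\rangle\notag\\
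&=-2\eps E+\int_{\partial\Omega}F,\qquad F:=(w+\eps Dz)\,\partial_\nu z+\eps h\big(w^2-|\nabla z|^2\big).\label{flux}
\end{align}

\noindent$\bullet$ {\it Second step: the boundary term.}
On $\Gamma_0$ we have $z=w=0$ and $\nabla z=(\partial_\nu z)\nu$, so $F=\eps h(\partial_\nu z)^2\le0$. On $\Gamma_1$, take $\xi=(z,\,m\cdot\nabla z,\,w,\,e)^\top$. Since $w-e=q$, condition \eqref{LMI} gives
\begin{equation}\label{form}
\xi^\top M\xi=-\alpha_1q\,(w+\eps Dz)+\eps\Big(w^2-\frac{(m\cdot\nabla z)^2}{R^2}\Big)-\lambda_2z^2-\frac{\lambda_1}{R}e^2\le0 .
\end{equation}
Multiply by $h\in(0,R]$ and use $\partial_\nu z=-\alpha_1hq$ and $|m\cdot\nabla z|\le R|\nabla z|$. This yields $F\le\lambda_2hz^2+\lambda_1e^2$ on $\Gamma_1$. If $n=1$, we may take $0$ as the first entry of $\xi$, and the term in $z^2$ disappears. Together with \eqref{trace}, we obtain in all cases
\begin{equation}\label{diss}
\dot V\le-2(\eps-\lambda_2\beta)E+\lambda_1\|e\|^2_{L^2(\Gamma_1)} .
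\end{equation}

\noindent$\bullet$ {\it Third step: conclusion.}
Inserting \eqref{error} and $V\le(1+\eps\widetilde C)E$ in \eqref{diss} gives \eqref{decay}. As $\lambda_1\nu_0\le2\kappa r$, the function $e^{2\kappa t}(V(t)-r)$ is nonincreasing, so the state cannot leave $\mathcal A$. Consequently, if $V(t)\ge r$, then $V\ge r$ on $[0,t]$, and \eqref{decay} gives $\dot V\le-2\delta V$ on that interval.
\end{proof}

\subsection{Solutions of finite energy}\label{sec_weak}

The proof for the class of \cite{BMTV} is now complete. That class is, however, too small to describe updates. Along a strong solution, $t\mapsto\partial_\nu z(t)$ is continuous in $L^2(\Gamma_1)$. If $t_1<T$, the law \eqref{law} would make it jump at $t_1$ by at least $\alpha_0\sqrt{\nu_0}$ in norm. Hence no solution remains strong past its first update, contrary to \cite[Theorem 2]{BMTV}. A standard regularization removes this restriction from the estimate.

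Let $q\in L^2_{\rm loc}([0,T);L^2(\Gamma_1))$. By a \emph{finite-energy solution} of \eqref{wave} we mean a function
\[
z\in C\big([0,T);H^1_{\Gamma_0}(\Omega)\big)\cap C^1\big([0,T);L^2(\Omega)\big)
\quad\text{with}\quad z|_{\Gamma_1}\in H^1_{\rm loc}\big([0,T);L^2(\Gamma_1)\big)
\]
which takes the initial data and satisfies, in the sense of distributions on $(0,T)$,
\[
\frac{d^2}{dt^2}\langle z,\varphi\rangle+\langle\nabla z,\nabla\varphi\rangle=-\int_{\Gamma_1}\alpha q\varphi
\qquad\text{for all }\varphi\in H^1_{\Gamma_0}(\Omega).
\]
The condition on the trace gives a meaning to $e=\partial_t(z|_{\Gamma_1})-q$.

\begin{theorem}\label{weak}
Under the assumptions of Theorem~\ref{main}, its conclusions hold for every finite-energy solution of \eqref{wave} that satisfies \eqref{error} for almost every $t$. Inequality \eqref{decay} is then understood in the sense of distributions.
\end{theorem}

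\begin{proof}
The first two steps above take place at a fixed time. They show that
\begin{equation}\label{static}
\langle\nabla v,\nabla w\rangle+\langle f,w+\eps Dv\rangle+\eps\langle w,Dw\rangle
\le-2(\eps-\lambda_2\beta)E(v,w)+\lambda_1\|w-g\|^2_{L^2(\Gamma_1)}
\end{equation}
whenever $v,w\in H^1_{\Gamma_0}(\Omega)$, $f\in L^2(\Omega)$ and $g\in L^2(\Gamma_1)$ satisfy
\begin{equation}\label{elliptic}
\langle f,\varphi\rangle+\langle\nabla v,\nabla\varphi\rangle=-\int_{\Gamma_1}\alpha g\varphi
\qquad\text{for all }\varphi\in H^1_{\Gamma_0}(\Omega),
\end{equation}
provided that $v\in H^2(\Omega)$.

This last condition can be dropped. Choose $g_j\in H^{1/2}(\Gamma_1)$ converging to $g$ in $L^2(\Gamma_1)$, and let $v_j$ solve \eqref{elliptic} with data $(f,g_j)$. By Lemma~\ref{regularity}, $v_j\in H^2(\Omega)$ and $v_j\to v$ in $H^1(\Omega)$. Both sides of \eqref{static} pass to the limit.

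Now let $z_\tau,q_\tau,e_\tau$ be the convolutions in time of $z,q,e$ with a mollifier of width $\tau$. Fix a compact interval $I\subset(0,T)$. For small $\tau$, the function $z_\tau$ is smooth from $I$ to $H^1_{\Gamma_0}(\Omega)$. At each time,
\[
(v,w,f,g)=(z_\tau,\partial_tz_\tau,\partial_t^2z_\tau,q_\tau)
\]
satisfies \eqref{elliptic}, and $w|_{\Gamma_1}-g=e_\tau$. The left-hand side of \eqref{static} is then $\frac d{dt}V(z_\tau,\partial_tz_\tau)$, so \eqref{diss} holds for $z_\tau$ and $e_\tau$.

As $\tau\to0$, the functionals $V$ and $E$ converge uniformly on $I$, and $e_\tau\to e$ in $L^2(I\times\Gamma_1)$. Thus \eqref{diss} holds for $z$ in the sense of distributions. The third step applies unchanged, because a continuous function with nonpositive distributional derivative is nonincreasing.
\end{proof}

\subsection{Feasibility of the assumptions}

Maximizing the quadratic form \eqref{form} over the first two entries of $\xi$ shows that $M\prec0$ if and only if
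\begin{equation}\label{reduced}
\eps w^2-\alpha_1wq+\alpha_1^2\Big(\eps R^2+\frac{(n-1)^2\eps^2}{4\lambda_2}\Big)q^2<\frac{\lambda_1}{R}(w-q)^2
\qquad\text{for all }(w,q)\in\mathbb R^2\setminus\{0\}.
\end{equation}
Let $\beta=C_\Omega(2R+nC_\Omega)$ and $\lambda_2=\eps/(2\beta)$. For small $\eps$, the left-hand side is negative when $w=q\ne0$, so \eqref{reduced} holds for large $\lambda_1$. Condition \eqref{kappa} then holds for $\gamma<\eps/\lambda_1$. The assumptions can therefore be met for all sufficiently small $\gamma$.

A design made with the printed constant $\beta_0$ is easily repaired. Suppose that $(\eps,\lambda_1,\lambda_2,\gamma)$ satisfies the assumptions with $\beta_0$. Then $(\eps/2,\lambda_1,\lambda_2/4,\gamma/2)$ satisfies them with $\beta=C_\Omega(2R+nC_\Omega)$, since $\beta\le2\beta_0$ and the left-hand side of \eqref{reduced} does not increase.

\section{An example and conclusion}\label{sec_ex}

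\subsection{The trace constant has to be corrected}

\begin{proposition}\label{counter}
Let $n=3$, $x_0=0$, $\Omega=\{9<|x|<10\}$, $\alpha_1=1$ and $\nu_0>0$. The parameters
\[
\eps=1/111,\qquad\lambda_1=270,\qquad\lambda_2=\eps/9,\qquad\gamma=10^{-6}
\]
satisfy $\eps\widetilde C<1$, \eqref{LMI}, and \eqref{kappa} with $\beta_0=C_\Omega(R+nC_\Omega)$ in place of $\beta$. However, $\beta_0$ is not a trace constant. Moreover, for some $T>0$, there are strong solutions of \eqref{wave}--\eqref{law} with any prescribed value $V(0)>0$ along which $V$ is strictly increasing on $[0,T)$.
\end{proposition}

In this example, no radius $r>0$ and rate $\delta>0$ solve Problem~\ref{pb}, and no ball $\{V<r\}$ is forward invariant.

\begin{proof}
Here $\Gamma_1$ is the outer sphere, on which $h=\alpha=R=10$. On each ray we have the one-dimensional inequality $\int_9^{10}v^2\le(2/\pi)^2\int_9^{10}(v')^2$ for $v(9)=0$. The volume weight lies between $81$ and $100$, so $C_\Omega\le20/(9\pi)<0.71$. Hence $\widetilde C<22$ and $\beta_0<8.7$, which gives $\eps\widetilde C<1$ and \eqref{kappa}. With $w=q+e$, condition \eqref{reduced} becomes $q^2+109qe+2996e^2>0$. It holds because $109^2<4\cdot2996$.

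The function $v=|x|-9$ satisfies $\int_{\Gamma_1}hv^2=10|\Gamma_1|$ and $\|\nabla v\|^2=|\Omega|<|\Gamma_1|$. So every trace constant exceeds $10$.

By cutting off $v$ and a constant function, choose smooth data $(z_0,z_1)$ that vanish near $\Gamma_0$, equal $(v,-1/10)$ near $\Gamma_1$, and satisfy $2E(0)<|\Gamma_1|$. On $\Gamma_1$ we have $\partial_\nu z_0=1=-\alpha z_1$. The function $y=100(1/9-1/|x|)$ is harmonic, vanishes on $\Gamma_0$, and has $\partial_\nu y=1$ on $\Gamma_1$. Thus $z_0-y$ lies in the domain of the Laplacian with homogeneous Dirichlet--Neumann conditions, and $z_1$ lies in its form domain.

Let $z$ be the sum of $y$ and the wave with these homogeneous conditions and data $(z_0-y,z_1)$. By the spectral theorem and Lemma~\ref{regularity}, $z$ is a strong solution of \eqref{wave} with $q=z_1|_{\Gamma_1}$. By continuity, $\|e(t)\|^2_{L^2(\Gamma_1)}<\gamma E(t)$ on some interval $[0,T)$. On this interval no multiple of $z$ triggers an update, so every multiple of $z$ solves \eqref{wave}--\eqref{law}.

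At $t=0$, the term $F$ in \eqref{flux} vanishes on $\Gamma_0$. On $\Gamma_1$ we have $Dz=22$, and
\[
F=-\frac1{10}+22\eps+10\eps\Big(\frac1{100}-1\Big)=\eps .
\]
Therefore $\dot V(0)=\eps\big(|\Gamma_1|-2E(0)\big)>0$. It remains to shrink $T$ and to multiply $z$ by a constant.
\end{proof}

\subsection{Conclusion}

With a valid trace constant, the stability theorem of \cite{BMTV} follows from the identity \eqref{star} and one evaluation of the matrix $M$. The same computation covers finite-energy solutions and any triggering rule that enforces \eqref{error}.

Two questions are not settled here. Proposition~\ref{counter} refutes the decay inequality with the constant $\beta_0$, but it does not exclude a weaker statement with that constant, allowing an overshoot, when $n\ge2$. Also, the existence of global closed-loop solutions without Zeno behavior remains to be studied in a class that allows the control to jump.

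\section{Appendix}

We recall two standard facts, in the setting of Section~\ref{sec_state}. The second is not needed for Theorem~\ref{main}.

\begin{lemma}[Poincar\'e's inequality]\label{Poincare}
There is a smallest constant $C_\Omega>0$ such that $\|v\|\le C_\Omega\|\nabla v\|$ for all $v\in H^1_{\Gamma_0}(\Omega)$.
\end{lemma}

\begin{lemma}[Elliptic regularity]\label{regularity}
For $f\in L^2(\Omega)$ and $g\in L^2(\Gamma_1)$, problem \eqref{elliptic} has a unique solution $v\in H^1_{\Gamma_0}(\Omega)$, which depends continuously on $(f,g)$. If $g\in H^{1/2}(\Gamma_1)$, then $v\in H^2(\Omega)$.
\end{lemma}

The first assertion is the Lax--Milgram theorem. For the second, $\alpha$ is of class $C^1$ and the closed sets $\Gamma_0$ and $\Gamma_1$ are disjoint. A cut-off therefore reduces it to the $H^2$ regularity of the Dirichlet and Neumann problems \cite[Section 2.4]{Grisvard}.

\end{document}
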